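# Personalized Width Makes a Third of Byzantine Clients Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated representation learning with $n$ clients, of which $f$ are adversarial. The honest predictors are linear heads on an unknown nonlinear representation of width $r$. Without a client-diversity condition, a representation that every client reads in full may need $r+f$ features, and narrower ones leave an irreducible bias. We therefore personalize the width of the head: the server orders its features, and each client reads a prefix. Given exact local models, a randomized server can represent every honest predictor with expected average width at most $r$ whenever $f\le n/3$. This threshold is sharp, and for deterministic servers the sharp threshold is $n/4$. In polynomial time, average width $rn/(n-f)$ is attainable for every $f<n$, and this is optimal under standard complexity hypotheses. For inexact models, we efficiently compute one ordering that competes with the principal components of all $2^n$ subsets of clients at once. This yields a few-shot guarantee for new clients, with no condition on diversity or on the adversarial fraction.

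## 1 Introduction

In federated learning (FL), a server cannot tell unusual honest clients from adversarial (Byzantine) ones, so a single shared model suffers an error floor [KHJ22]. Toso, Anderson, Pinot and Gupta [TAPG26] avoid this floor by sharing a nonlinear representation and personalizing linear heads. Their analysis needs the honest heads to be diverse, and the adversarial fraction to be small relative to that diversity.

Diversity fails when some features matter to only a few clients. Adversaries can then invent rare features that look as credible as the real ones. The server must either drop real features or make everyone carry the invented ones. This dilemma arises because all heads have the same width. *If each client also chooses how many features its head reads, how many extra features do the adversaries cost?*

**Informal main result.** Let $\kappa=f/(n-f)$. The server publishes an ordered list of features, and $\bar k$ is the average length of the prefixes that the honest clients need. Theorem 1 gives

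$$
\mathbb E\,\bar k\;\le\; w(\kappa)\,r,\qquad
w(\kappa):=\begin{cases}1,& f\le n/3,\\ \tfrac12+\kappa,& n/3\le f\le n/2,\\ 1+\tfrac{\kappa}{2},& f\ge n/2.\end{cases}
\tag{1}
$$

Thus, with up to a third of the clients adversarial, honest heads are on average no wider than they would be on the true representation. This holds even when that representation is not identifiable.

**Contributions.**

- We prove (1), show that the threshold $n/3$ is sharp, and show that (1) is the exact minimax value whenever $n-f$ divides $n$ (Theorem 1). For deterministic servers, the sharp threshold is $n/4$ (Theorem 2).
- We attain $(1+\kappa)r$ in polynomial time, with a matching conditional lower bound at every constant adversarial fraction (Theorem 3).
- We show that (1) is stable under small errors (Corollary 1). Without realizability, we prove a low-rank approximation guarantee that holds for all subsets of clients simultaneously (Theorem 4).
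- We deduce that a new client with $\tau$ samples pays a head-fitting error of order $(1+\kappa)r/\tau$, with no logarithmic factor (Corollary 2).

Appendix B discusses earlier work and the techniques we borrow.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $p(A)=\sum_{i\in A}p_i$ for $p\in\mathbb R^n$. The orthogonal projector onto $U$ is $P_U$. The symbol $\lesssim$ hides universal constants.

## 2 Problem Formulation

### 2.1 Adversarially Robust FL

Let $1\le f<n$ and $m=n-f$. The honest set $\mathcal H\subset[n]$ is unknown and has size $m$. As in [TAPG26], an honest client's data follow

$$
Y=g_i^\star(X)+V,\qquad g_i^\star=\mathbf h_i^\star\phi_{\mathbf B^\star},\qquad \phi_{\mathbf B^\star}:\mathbb R^d\to\mathbb R^r,\quad \mathbf h_i^\star\in\mathbb R^{q\times r}.
$$

Each client sends a *report* $g_i:\mathbb R^d\to\mathbb R^q$. Honest clients report their local models. The other reports are arbitrary and may depend on everything except the server's random coins.

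Let $U_i$ be the linear span of the $q$ coordinate functions of $g_i$. Let $U^\star$ be the span of the $r$ coordinates of $\phi_{\mathbf B^\star}$.

### 2.2 Nested Representations and Personalization

The server outputs scalar features $\psi_1,\psi_2,\dots$. Let $\Psi_k$ be the span of the first $k$ features, or of all of them if there are fewer than $k$. Define

$$
k_i:=\min\{k\ge 0:U_i\subseteq\Psi_k\},\qquad \bar k:=\frac1m\sum_{i\in\mathcal H}k_i,
$$

with $\min\emptyset=\infty$. So $g_i$ is a linear head on the first $k_i$ features.

**Goal.** We study the minimax width $\mathsf K(n,f,r):=\inf\sup\mathbb E\,\bar k$. The infimum is over randomized servers. The supremum is over $d$, $q$, the honest set, the honest models and the adversarial reports. Restricting to deterministic servers defines $\mathsf K_{\rm det}$.

### 2.3 Assumptions

In Section 3, honest reports are exact: $g_i=g_i^\star$. This is the limit of unlimited data in the representation-learning phase, and it isolates the cost of not knowing $\mathcal H$. Section 4 removes this assumption.

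For approximation errors, we fix a covariate distribution $\mathsf D$ known to the server and take reports in $L^2(\mathsf D)$. We write $\|g\|^2=\mathbb E_{\mathsf D}\|g(X)\|^2$. The quantity $\operatorname{dist}^2(g,U)$ is the sum of the squared distances of the coordinates of $g$ from $U$.

Whenever a head is fitted, it uses $\tau$ fresh independent samples whose noise is conditionally mean-zero and $\sigma^2$-sub-Gaussian. We assume no diversity, smoothness or initialization condition.

## 3 Theoretical Guarantees

We first record what a common width costs.

**Proposition 1 (Common width).** *Let $q=1$.*

*(a) If $m\ge r$, a feature space guaranteed to contain every honest predictor must have dimension at least $r+f$ on some input.*

*(b) Let $r\le k\le f/2$ and $f\le m$. For every randomized server, some instance with $\|g_i^\star\|\le1$ has*
$$\mathbb E\,\frac1m\sum_{i\in\mathcal H}\operatorname{dist}^2(g_i^\star,\Psi_k)\ge\frac{\kappa r}{8k}.$$

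**Discussion:** Fitting $k$ coefficients has variance cost $k\sigma^2/\tau$. In the range of (b), this cost plus the bias is at least of order $\sqrt{\kappa r\sigma^2/\tau}$. A common width therefore loses the $1/\tau$ rate.

**Theorem 1 (Minimax width).** *For all $n,f,r$,*

$$
\frac{\lfloor n/m\rfloor+1}{2}\,r\;\le\;\mathsf K(n,f,r)\;\le\;w(\kappa)\,r .
$$

*The server attaining the upper bound does not need to know $r$. Moreover, if $3\mid n$, $e:=f-n/3\in[1,n/3]$ and $r=2m-e$, then*
$$\mathsf K(n,f,r)\ge r+e^2/m.$$

*Consequently, when $3\mid n$, the equality $\mathsf K(n,f,r)=r$ holds for all $r$ if and only if $f\le n/3$. When $m\mid n$, we have $\mathsf K(n,f,r)=(1+\kappa/2)r$.*

**Discussion:** The adversaries can make a feature doubtful only if few honest clients need it. The remaining honest clients can then stop before that feature, and their savings pay for the detours of the few.

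For example, suppose $f$ honest clients need the $r$-th feature and $f$ adversaries claim a different one. If both features go last, then $m-f$ honest clients read $r-1$ features, and only $f$ read as many as $r+1$. The theorem shows that the savings suffice for every pattern of linear dependencies exactly up to $n/3$.

Least squares on $k_i$ features projects the noise onto a space of dimension at most $qk_i$. For $f\le n/3$, refitting the heads therefore gives expected average in-sample error at most $rq\sigma^2/\tau$. With Gaussian noise and a full-rank design, this equals the error of least squares on $\phi_{\mathbf B^\star}$ itself.

**Theorem 2 (Deterministic servers).** *If $f\le n/4$, then $\mathsf K_{\rm det}(n,f,r)=r$. If $4\mid n$ and $f>n/4$, then $\mathsf K_{\rm det}(n,f,3)>3$.*

Both servers above take exponential time. For computational statements, functions are given by rational coordinates in a common basis.

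**Theorem 3 (Polynomial-time servers).**

*(a) A deterministic polynomial-time server, knowing neither $r$ nor $f$, achieves $\bar k\le(1+\kappa)r=rn/m$.*

*(b) Assume the Small Set Expansion Hypothesis [RS10] and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\alpha,\varepsilon\in(0,1)$. No randomized polynomial-time server guarantees $\mathbb E\,\bar k\le(1-\varepsilon)r/\alpha$ on all instances with $m=\lceil\alpha n\rceil$. This holds even for linear representations with $q=1$.*

**Key takeaway:** The adversarial fraction that can be tolerated at no cost in width is $1/3$ with randomness and $1/4$ without it. Under the hypotheses of Theorem 3, it is zero in polynomial time, but the cost there is only the factor $1+\kappa$.

## 4 Inexact Reports and New Clients

The bound (1) does not depend on exact linear dependencies among the reports.

**Corollary 1 (Stability).** *Suppose that $\frac1m\sum_{\mathcal H}\|g_i\|^2\le1$ and $\frac1m\sum_{\mathcal H}\|g_i-g_i^\star\|^2\le\xi$. Given $f,r$ and $\xi,\gamma>0$, a randomized server can output features and widths $k_i'$ with $\operatorname{dist}^2(g_i,\Psi_{k_i'})\le q\gamma$ for all $i$, and*

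$$
\mathbb E\,\frac1m\sum_{i\in\mathcal H}k_i'\le w(\kappa)\,r\cdot\frac{1+\log(1+1/\xi)}{\log\big(1+\gamma r/(m\xi)\big)}.
$$

The last fraction tends to one as $\xi\to0$, uniformly over the adversarial reports. For larger errors, we charge a price $\lambda>0$ per feature and define

$$
c(g):=\min_{k\ge0}\big\{\operatorname{dist}^2(g,\Psi_k)+\lambda k\big\}.
$$

With $\lambda=q\sigma^2/\tau$, this is the best trade-off between bias and variance over all prefixes.

**Theorem 4 (One ordering for all subsets).** *Let $g_1,\dots,g_n$ be arbitrary and let $\lambda>0$.*

*(a) There is a feature sequence such that, for every $S\subseteq[n]$ and every subspace $U$,*
$$\sum_{i\in S}c(g_i)\le\sum_{i\in S}\operatorname{dist}^2(g_i,U)+\lambda n\dim U.$$

*(b) For $\varepsilon\in(0,1]$, a deterministic algorithm finds a sequence such that, for every $S$ and $U$,*
$$\sum_{i\in S}c(g_i)\le(1+\varepsilon)\Big[\sum_{i\in S}\operatorname{dist}^2(g_i,U)+64\big(6+\log_2\tfrac1\varepsilon\big)\lambda n\dim U\Big].$$
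*Its number of matrix operations, including eigendecompositions, is polynomial in $n$, $q$ and $\log(2+\max_i\|g_i\|^2/\lambda)$.*

**Discussion:** A server that knew $S$ and gave its members the common feature space $U$ would incur the right side of (a) with $|S|$ in place of $n$. Each adversary thus costs at most as much as one more honest client. This remains true when the honest models share no representation.

Now consider a new client with covariates from $\mathsf D$. It fits least squares on each prefix and selects the $k$ that minimizes the residual sum of squares plus $16\sigma^2qk$. Call the result $\hat g$.

**Corollary 2 (Few-shot transfer).** *Let the honest heads and the new client's head be i.i.d., with $\|\mathbf h^\star\|\le H$ and $\|\phi_{\mathbf B^\star}(x)\|\le\bar\phi$. Put $\xi=\frac1m\sum_{\mathcal H}\|g_i-g_i^\star\|^2$. Run Theorem 4(b) with $\lambda=q\sigma^2/\tau$ and $\varepsilon=1$. With probability at least $1-\delta$ over the honest heads,*

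$$
\mathbb E\,\frac1\tau\sum_{j=1}^\tau\|\hat g(X_j)-g^\star(X_j)\|^2\lesssim
\underbrace{\xi}_{\text{reports}}+\underbrace{(1+\kappa)\frac{rq\sigma^2}{\tau}}_{\text{head fitting}}+\underbrace{H^2\bar\phi^2\,\frac{r^2\log(2m)+\log(1/\delta)}{m}}_{\text{finitely many clients}},
$$

*where the expectation is over the new client's predictor $g^\star$ and its samples.*

**Discussion:** The bound holds for every $f<n$, and the complexity of the representation enters only through $\xi$. For multiclass classification, the margin inequality of [TAPG26] converts it into a bound on disagreement with the Bayes classifier.

## 5 Conclusion and Future Work

Personalizing the width of the head removes the need for client diversity, with sharp thresholds for when adversaries cost nothing. The guarantees are averages over honest clients, as Proposition 1(a) shows they must be. Our servers receive whole local models, and a gradient-based counterpart is left open. We also do not determine the exact value of $\mathsf K$ when $f>n/3$ and $m\nmid n$.

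# Appendix

## A Appendix Roadmap

Appendix B covers related work, Appendix C collects tools, and Appendix D outlines the proofs. Appendices E, F and G prove the upper, lower and computational bounds on width. Appendix H proves Theorem 4, and Appendix I proves Corollary 2.

## B Related Work

**Robust representation learning.** The guarantees of [TAPG26, TGF25, HFY25] use a common width and assume diversity. The spectral method of [TGF25] needs $f/n\lesssim1/r$. The closest work is [HFY25], which tolerates large contamination by widening the representation. Its worst-case bound pays for $\min\{r+f,d,n\}$ features per client, whereas our heads use $(1+\kappa)r$ on average. These papers analyze different protocols from ours, so the comparison concerns width and assumptions. Personalized guarantees under other models of task similarity appear in [Qia18, TLA26].

**Low-rank approximation with outliers.** Hardt and Moitra [HM13] recover a subspace under a general-position condition and connect the problem to small set expansion. Under a resilience condition, [SCV18] finds an approximation of rank $15r$. The algorithms of [BK18] enlarge the rank and discard more columns than there are outliers. Theorem 4 assumes nothing about the data, discards no client, and covers all subsets with one output.

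**Nested representations.** Ordered features with user-dependent prefixes are an existing architecture [RGA14, HLA+21, KBR+22]. We know of no earlier analysis of their width under adversarial clients.

**Techniques.** Minimizing a fixed weighted sum of submodular prefix costs is a known ordering problem [ITT12, FLV19], and [FLV19] also studies a game with one hidden element. Our adversary hides a set, and the benchmark is that set's own rank. Greedy prices are familiar from min-sum set cover [FLT04]. Lemma 4 is a local-ratio argument [BE85] and can also be derived from [Fuj80]. The reweighting in Appendix H adapts [CLM+15]. Bipartite gaps like that of Appendix G were used for scheduling in [BK09], and Appendix I uses standard model selection [BM01].

## C Technical Preliminaries

A *polymatroid* is a nondecreasing function $\rho:2^{[n]}\to\mathbb R$ with $\rho(\emptyset)=0$ and
$$\rho(A)+\rho(A')\ge\rho(A\cup A')+\rho(A\cap A').$$
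Two standard examples are the rank function $\dim\sum_{i\in A}U_i$ and the function $\log\det(I+\sum_{i\in A}M_i)$ with $M_i\succeq0$.

For an ordering $\omega$ of the clients, let $\rho_\omega(i)$ be the value of $\rho$ on $i$ together with its predecessors. List the coordinates of the reports in the order $\omega$, and delete each one that lies in the span of earlier ones. For the rank function, the resulting features satisfy

$$k_i\le\rho_\omega(i).\tag{2}$$

We use two published results.

**Fact 1 [Man18].** Assume the Small Set Expansion Hypothesis and fix $\delta>0$. Given a bipartite graph with $N$ vertices on each side, it is NP-hard to distinguish the case that it contains $K_{(1/2-\delta)N,(1/2-\delta)N}$ from the case that it contains no $K_{\delta N,\delta N}$.

**Fact 2 (consequence of [BBL05, Theorem 5.1]).** Let $\hat P$ be the empirical measure of $m$ i.i.d. draws from $P$. With probability at least $1-\delta$, every set $A$ in a class of VC dimension at most $v$ satisfies
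$$P(A)\le2\hat P(A)+4\,\frac{v\log(2m+1)+\log(4/\delta)}m.$$

**Lemma 1 (Scalar copies).** *Let $\dim U_i=a\ge1$. Replace client $i$ by $N$ scalar-output clients whose reports have coordinates $(1,s,\dots,s^{a-1})$, $s\in[N]$, in a basis of $U_i$. For any feature sequence, fewer than $a$ of the copies have width below $k_i$.*

*Proof.* Any $a$ of these vectors span $U_i$, by the Vandermonde determinant. ∎

## D Proof Roadmap

By the minimax theorem, it suffices to find a good ordering against a known distribution of honest sets. We partition the clients greedily into priced blocks. The prices bound the rank of every prefix from above, and the rank of every possible honest set from below.

If the blocks have size at most $b$, Cauchy–Schwarz compares these two bounds with the factor $\max\{m,(n+b)/2\}$. Building the blocks from the end of the ordering allows $b=f$. The threshold appears because $(n+f)/2\le m$ exactly when $f\le n/3$.

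## E Upper Bounds on the Width

**Lemma 2 (Priced blocks).** *Let $\rho$ be a polymatroid, $p\in(0,\infty)^n$ and $b\in\{f,m\}$. There are a partition $I_1,\dots,I_L$ of $[n]$ into blocks of size at most $b$, prices $0\le a_1\le\dots\le a_L$, and $R_0\ge0$ such that*

$$\rho(I_1\cup\dots\cup I_t)\le R_0+\sum_{s\le t}a_s\,p(I_s)\quad\text{for all }t,\tag{3}$$

$$\rho(S)\ge R_0+\sum_{s}a_s\,p(S\cap I_s)\quad\text{whenever }|S|=m.\tag{4}$$

*Proof.* **Case $b=f$.** We construct the blocks in reverse order. Start from $C_0=[n]$. At step $t$, among nonempty $I\subseteq C_{t-1}$ with $|I|\le f$, choose $I_t$ to maximize
$$\frac{\rho(C_{t-1})-\rho(C_{t-1}\setminus I)}{p(I)}.$$
Call the maximum $\pi_t$, set $C_t=C_{t-1}\setminus I_t$, and continue until $C_L=\emptyset$.

Put $a_t=\min_{s\le t}\pi_s$ and $R_0=\rho([n])-\sum_ta_tp(I_t)$. Since $\sum_t\pi_tp(I_t)=\rho([n])$, we have $R_0\ge0$. Also,
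$$\rho(I_t\cup\dots\cup I_L)=\rho([n])-\sum_{s<t}\pi_sp(I_s)\le R_0+\sum_{s\ge t}a_sp(I_s),$$
which is (3) once the indices are reversed.

For (4), split $[L]$ into maximal intervals $[s,t]$ on which $a$ is constant. On each such interval, the constant value is $\pi_s$. Put $X=C_{s-1}$, $Y=C_t$ and $D=(X\setminus Y)\setminus S$. The sets $S\cap X$ and $Y$ have union $X\setminus D$ and intersection $S\cap Y$. Hence
$$\rho(S\cap X)-\rho(S\cap Y)\ge\rho(X\setminus D)-\rho(Y)\ge\rho(X)-\rho(Y)-\pi_s\,p(D).$$
The last step holds because $|D|\le n-m=f$, so $D$ is empty or was a candidate at step $s$. Summing over the intervals gives $\rho(S)\ge\rho([n])-\sum_ta_t\,p(I_t\setminus S)$, which is (4).

**Case $b=m$.** Start from $C_0=\emptyset$. Among nonempty $I\subseteq[n]\setminus C_{t-1}$ with $|I|\le m$, choose $I_t$ to minimize $(\rho(C_{t-1}\cup I)-\rho(C_{t-1}))/p(I)$. Call the minimum $\pi_t$ and set $C_t=C_{t-1}\cup I_t$.

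With $a_t=\max_{s\le t}\pi_s$ and $R_0=0$, inequality (3) is immediate. On a maximal interval $[s,t]$ of constant $a$, put $Y=C_{s-1}$ and $X=C_t$. Submodularity and the choice at step $s$ give
$$\rho(S\cap X)-\rho(S\cap Y)\ge\rho\big(Y\cup(S\cap X)\big)-\rho(Y)\ge\pi_s\,p\big(S\cap(X\setminus Y)\big).$$
Summing over the intervals proves (4). ∎

**Lemma 3 (Random ordering).** *For every polymatroid $\rho$, there is a random ordering $\omega$ such that*
$$\mathbb E\sum_{i\in S}\rho_\omega(i)\le m\,w(\kappa)\,\rho(S)\quad\text{whenever }|S|=m.$$

*Proof.* Let $b=\min\{f,m\}$ and $M=\max\{m,(n+b)/2\}$, so that $M=m\,w(\kappa)$. Consider the finite zero-sum game with payoff $\sum_{i\in S}\rho_\omega(i)-M\rho(S)$. By the minimax theorem, it suffices to find, for each distribution of $S$, an ordering with nonpositive expected payoff. By continuity, we may assume that the distribution has full support.

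Put $p_i=\mathbb P(i\in S)>0$, so that $p([n])=m$. Apply Lemma 2, and let $\omega$ list the blocks in order. Write $P_t=p(I_t)$, $Q_t=\sum_{i\in I_t}p_i^2$ and $a_0=0$. Taking expectations in (4) gives
$$\mathbb E\rho(S)\ge R_0+\sum_ta_tQ_t.$$
By (3),
$$\mathbb E\sum_{i\in S}\rho_\omega(i)\le mR_0+\sum_{s\le t}a_sP_sP_t=mR_0+\sum_{u}(a_u-a_{u-1})\sum_{u\le s\le t}P_sP_t.$$
Apply Cauchy–Schwarz once over at most $n$ clients, and once within each block:
$$\sum_{u\le s\le t}P_sP_t=\frac12\Big(\sum_{s\ge u}P_s\Big)^2+\frac12\sum_{s\ge u}P_s^2\le\frac{n+b}2\sum_{s\ge u}Q_s.$$
Since $a_u\ge a_{u-1}$, we conclude that
$$\mathbb E\sum_{i\in S}\rho_\omega(i)\le mR_0+\frac{n+b}2\sum_sa_sQ_s\le M\,\mathbb E\rho(S).\qquad∎$$

**Proof of the upper bound in Theorem 1.** Apply Lemma 3 to the rank function of the reports. Then use (2) and $\rho(\mathcal H)\le r$. ∎

**Lemma 4 (Deterministic ordering).** *For a polymatroid on $n$ elements, $O(n^2)$ evaluations suffice to find an ordering with $\sum_{i\in S}\rho_\omega(i)\le n\rho(S)$ for every $S$.*

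*Proof.* Give each client a budget of one, and start from $C=[n]$. While $\rho(C)>0$, put
$$y_i=\rho(C\cap[i])-\rho(C\cap[i-1]).$$
Then $y\ge0$, $y$ vanishes outside $C$, and $y(C)=\rho(C)$. Submodularity gives $y(S)\le\rho(S)$ for every $S$.

Subtract $\eta y$ from the budgets, with the largest $\eta\ge0$ that keeps them nonnegative. Remove from $C$ one client whose budget is zero, and place it in the last free position. Once $\rho(C)=0$, place the remaining clients first. They have $\rho_\omega(i)=0$.

Index the steps by $t$. A removed client has $\sum_t\eta_ty_i^t=1$, and $\rho_\omega(i)\le\rho(C_t)$ whenever $y_i^t>0$. Therefore
$$\sum_{i\in S}\rho_\omega(i)\le\sum_t\eta_t\,\rho(C_t)\,y^t(S)\le\rho(S)\sum_t\eta_t\,y^t(C_t)\le n\rho(S),$$
because the last sum is the total budget spent. ∎

**Proof of Theorem 3(a).** Combine Lemma 4 with (2). Ranks are computed by Gaussian elimination. ∎

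**Proof of the upper bound in Theorem 2.** Let $\rho$ be the rank function and suppose $m\ge3f$. Let $S_1$ have minimum rank among sets of size $m$. Let $S_0$ have minimum rank among subsets of $S_1$ of size $m-f$. Write $r_1=\rho(S_1)$ and $\Delta=r_1-\rho(S_0)$.

List $S_0$ first and $S_1\setminus S_0$ next. Order the last $f$ clients by Lemma 4, applied to the polymatroid $\rho'(A)=\rho(A\cup S_1)-r_1$.

Since $|\mathcal H\cap S_1|\ge m-f$, we have $\rho(\mathcal H\cap S_1)\ge r_1-\Delta$. Submodularity then gives $\rho'(\mathcal H\setminus S_1)\le\rho(\mathcal H)-r_1+\Delta$. Also, $|\mathcal H\cap S_0|\ge m-2f\ge f$. Hence
$$\sum_{i\in\mathcal H}\rho_\omega(i)\le mr_1-f\Delta+f\big(\rho(\mathcal H)-r_1+\Delta\big)\le m\rho(\mathcal H)\le mr,$$
where we used $r_1\le\rho(\mathcal H)$. ∎

**Proof of Corollary 1.** Let the columns of $G_i$ represent the $q$ coordinates of $g_i$ in an orthonormal basis of the span of the reports. Put $\Lambda=m\xi/r$, and draw $\omega$ from Lemma 3 for
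$$\rho(A)=\log\det\Big(I+\Lambda^{-1}\sum_{i\in A}G_iG_i^\top\Big).$$
The eigenvalues of $\sum_{\mathcal H}G_iG_i^\top$ sum to at most $m$, and those after the $r$-th sum to at most $m\xi$. Concavity and $\log(1+x)\le x$ give $\rho(\mathcal H)\le r\log(1+1/\xi)+r$.

Scan the reported coordinates in the order $\omega$. Keep one if its squared distance from the span of those already kept exceeds $\gamma$. Let $k_i'$ be the number kept after scanning client $i$. Then $\operatorname{dist}^2(g_i,\Psi_{k_i'})\le q\gamma$.

The Gram matrix $\Gamma$ of these $k_i'$ features has determinant at least $\gamma^{k_i'}$. By Minkowski's determinant inequality,
$$\rho_\omega(i)\ge\log\det(I+\Gamma/\Lambda)\ge k_i'\log(1+\gamma/\Lambda).$$
Average over $\mathcal H$ and take expectations. ∎

## F Lower Bounds on the Width

All instances use linear functions, with $\mathsf D$ uniform on $\{\pm1\}^d$. We fix the reports and choose among several sets that could be honest, so the server's input does not reveal the choice.

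**Proof of Proposition 1.** For (a), let $r+f$ clients report distinct coordinate functions, and let the other $m-r$ report zero. Any $r$ of the former, together with the latter, can be the honest set.

For (b), let $b=\lfloor f/(2k)\rfloor\ge f/(4k)$. For each $j\le2k$, let a group of $b$ clients report $x_j$. Everyone else reports zero. The honest set consists of $r$ uniformly chosen groups and $m-rb$ clients reporting zero. Every $\Psi_k$ satisfies $\sum_{j\le 2k}\operatorname{dist}^2(x_j,\Psi_k)\ge k$. The expected bias is therefore at least $\frac bm\cdot\frac r{2k}\cdot k\ge\frac{\kappa r}{8k}$. ∎

**Proof of the lower bounds in Theorem 1.** Take $L=\lfloor n/m\rfloor$ groups of $m$ clients. Within a group, all $U_i$ equal one $r$-dimensional space, and these $L$ spaces are independent. Leftover clients report zero. The group with the $j$-th smallest width has width at least $jr$. A uniformly chosen honest group gives $\mathbb E\,\bar k\ge r(L+1)/2$.

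For the second bound, write $n=3b$ and $u=2(b-e)$. Then $m=u+e$ and $r=2u+e$. Form three groups of $b$ clients on disjoint sets of coordinates. Each group has two classes:

- Its $b-e$ *core* clients report the same $u$ coordinates.
- Its $e$ *fringe* clients report those $u$ coordinates and the same $e$ further ones.

The honest set is a uniformly chosen group together with the core of a uniformly chosen other group. It has size $m$ and rank $r$. A core client is honest with probability $2/3$, and a fringe client with probability $1/3$.

Assign length $u$ to each core and length $e$ to each fringe. A class of length $\ell$ contains $\ell/3$ honest clients in expectation. Sort the six classes by width, and call their lengths $\ell_1,\dots,\ell_6$. The first $j$ classes span at least $\ell_1+\dots+\ell_j$ dimensions. Thus every feature sequence satisfies
$$m\,\mathbb E\,\bar k\ge\frac13\sum_{j'\le j}\ell_{j'}\ell_j=\frac{9(u+e)^2+3u^2+3e^2}{6}=(u+e)(2u+e)+e^2=mr+e^2.\qquad∎$$

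By Lemma 1, both bounds persist for $q=1$ with $Nn$ clients and $Nf$ adversaries, up to a factor $1-r/N$. The threshold $1/3$ is therefore sharp for scalar outputs too.

**Proof of the lower bounds in Theorem 2.** We have $\mathsf K_{\rm det}\ge\mathsf K\ge r$. Now let $n=4b$ and $m<3b$. Let four groups of $b$ clients report $x_1,x_2,x_3,x_4$, respectively. Sorted by width, the groups have widths at least $1,2,3,4$. The last $m$ clients in this order have rank at most three, so they can be honest. The bounds $2,3,4$ average to exactly three over the last $3b$ clients, and to more than three over the last $m$. ∎

## G Proof of the Computational Lower Bound

We prove Theorem 3(b) by reduction from Fact 1.

**Parameters.** Choose $j$ with $2^{-j}\le\alpha\varepsilon/4$. Choose an upward-closed family $\mathcal F\subseteq\{0,1\}^j$ of density $\beta\in(\alpha,\alpha+2^{-j}]$, by taking strings in decreasing order of Hamming weight. Then choose $\delta>0$ with
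$$j\delta\le\beta-\alpha\quad\text{and}\quad(j+1)\delta<\alpha\varepsilon/8.$$

**Construction.** Let the graph have sides $\mathcal L,\mathcal R$ of size $N$, and let $\Gamma(x)\subseteq\mathcal R$ be the set of non-neighbors of $x\in\mathcal L$. Use $d=N^j$ coordinates indexed by $\mathcal R^j$. To each *type* $x\in\mathcal L^j$, assign the coordinate subspace on
$$\Gamma_j(x)=\Gamma(x_1)\times\dots\times\Gamma(x_j).$$
Represent each type by $\lceil d/\delta\rceil$ scalar clients as in Lemma 1, who report zero if $\Gamma_j(x)$ is empty. This instance has polynomial bit length.

Run the hypothesized server with $m=\lceil\alpha n\rceil$ and $r=\lfloor(\beta+j\delta)d\rfloor$. Accept if it halts within its time bound and the $m$ smallest widths average at most $(1-\varepsilon/4)d$.

**Completeness.** Suppose the large biclique exists. Then some $A\subseteq\mathcal L$ of density at least $1/2-\delta$ has all its non-neighbors in a set $A'\subseteq\mathcal R$ of density at most $1/2+\delta$.

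Call a type $x$ *good* if $(\mathbf 1\{x_l\in A\})_{l\le j}\in\mathcal F$. By monotonicity and a coordinatewise coupling with fair bits, good types have density at least $\beta-j\delta\ge\alpha$.

If $x$ is good and $y\in\Gamma_j(x)$, upward closure gives $(\mathbf 1\{y_l\in A'\})_{l\le j}\in\mathcal F$. Such $y$ have density at most $\beta+j\delta$. Thus $m$ clients of good types form an honest set of rank at most $r$.

Since $\beta+j\delta\le\alpha(1+\varepsilon/2)$, the server guarantees $\mathbb E\,\bar k\le(1-\varepsilon/2)d$. By Markov's inequality, we accept with probability at least $\varepsilon/4$.

**Soundness.** Suppose there is no $K_{\delta N,\delta N}$. We claim that any $X\subseteq\mathcal L^j$ and $Y\subseteq\mathcal R^j$ of densities at least $j\delta$ contain a pair with $y\in\Gamma_j(x)$.

For $j=1$, this is the hypothesis. For $j>1$, at least a $\delta$ fraction of first coordinates have an $X$-fiber of density at least $(j-1)\delta$, and likewise for $Y$. Some two such first coordinates are non-adjacent. Induction on their fibers proves the claim.

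Consequently, any $j\delta$ fraction of the types spans more than $(1-j\delta)d$ dimensions. By Lemma 1, at most a $(j+1)\delta$ fraction of the clients has width at most $(1-j\delta)d$. Any $m$ widths therefore average at least
$$\Big(1-\frac{(j+1)\delta}\alpha\Big)(1-j\delta)\,d>(1-\varepsilon/4)\,d,$$
and we never accept.

Repeating the test a constant number of times solves the problem of Fact 1 with bounded error. This contradicts $\mathsf{NP}\not\subseteq\mathsf{BPP}$. ∎

## H Proof of the Guarantee for All Subsets

Let $E$ be the span of the reported coordinates, so $\dim E\le nq$. Represent $g_i$ by the matrix $G_i$ as in Appendix E. We may assume $U\subseteq E$, because projecting $U$ onto $E$ increases neither its dimension nor its distance from any report.

**Proof of Theorem 4(a).** By compactness, some ordered orthonormal basis of $E$ minimizes $\sum_{i\in[n]}c(g_i)$. Insert a basis of $U$ in front of it and orthonormalize, deleting dependent vectors. Each client outside $S$ sees its cost rise by at most $\lambda\dim U$. Each client in $S$ now has cost at most $\operatorname{dist}^2(g_i,U)+\lambda\dim U$. The total cannot have decreased, which proves the claim. ∎

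**Proof of Theorem 4(b).** We build decreasing subspaces $E_k$ over the levels $k=2^J,\dots,2,1$, where $J=\lceil\log_2(nq)\rceil$ and $E_{2^J}=E$. Write $P_k=P_{E_k}$ and $e_i(k)=\|(I-P_k)G_i\|_F^2$. All clients start active. Level $k$ has three steps.

1. Retire every active client with $\varepsilon e_i(k)\ge\lambda k$. Let $C_k$ be the set still active.
2. Try $\Lambda=2^j\lambda/k$ for $j=0,1,\dots$. In each trial, start from weights $v_i=1$ on $C_k$ and maintain
$$M=\sum_{i\in C_k}v_iP_kG_iG_i^\top P_k,\qquad \ell_i=v_i\operatorname{tr}\big(G_i^\top P_k(M+\Lambda I)^{-1}P_kG_i\big).$$
While some $\ell_i>2\lambda k/\Lambda$, halve that $v_i$. Accept the first trial that ends with $\sum_i\ell_i\le k/4$, and call its parameter $\Lambda_k$.
3. Retire the set $F_k$ of clients with $v_i<1$ in the accepted trial. Let $E_{k/2}\subseteq E_k$ be spanned by the eigenvectors of $M$ with eigenvalue above $\Lambda_k$.

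Let $t_i$ be the level at which client $i$ retires, with $t_i=1/2$ if it never does. The output is an orthonormal basis adapted to $E_1\subseteq E_2\subseteq E_4\subseteq\cdots$.

*Basic properties.* A weight is halved only while $v_i\|G_i\|_F^2>2\lambda k$, and any trial with $\Lambda\ge8n\lambda$ is accepted. This gives the running time.

We have $\sum_i\ell_i=\operatorname{tr}M(M+\Lambda I)^{-1}$, and each retained eigenvalue contributes more than $1/2$ to this trace. Hence $\dim E_{k/2}\le k/2$, and in particular $E_{1/2}=\{0\}$.

Halving a weight decreases $M$. It therefore reduces that client's score by at most a factor of two, and reduces no other score. It follows that
$$\Lambda_k\ell_i\ge\lambda k\quad\text{for }i\in F_k.\tag{5}$$

In any trial, for any $A\subseteq C_k$ and any subspace $U'$,
$$\Lambda\sum_{i\in A}\ell_i\le\Lambda\dim U'+\sum_{i\in A}\|(I-P_{U'})P_kG_i\|_F^2.\tag{6}$$
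To see this, let $M_A\preceq M$ be the part of $M$ contributed by $A$, with eigenvalues $\mu_l$. The left side of (6) is at most
$$\Lambda\operatorname{tr}M_A(M_A+\Lambda I)^{-1}\le\sum_l\min\{\Lambda,\mu_l\}\le\Lambda\dim U'+\operatorname{tr}\big((I-P_{U'})M_A\big),$$
and all weights are at most one.

*The thresholds have a small sum.* Suppose $\Lambda_k>\lambda/k$, so the trial with $\Lambda=\Lambda_k/2$ was rejected. Let $A_k=\{i\in C_k:t_i\le\varepsilon k/16\}$.

A client in $A_k$ survived step 1 at level $2t_i\le k/8$. Hence $e_i(k/8)\le e_i(2t_i)<2\lambda t_i/\varepsilon$. In the rejected trial, apply (6) to $A_k$ with $U'=E_{k/8}$ if $A_k$ is nonempty. Bound every other score by $2\lambda k/\Lambda$. This gives
$$\frac{\Lambda k}4<\frac{\Lambda k}8+\sum_{i\in A_k}\frac{2\lambda t_i}\varepsilon+2\lambda k\,|C_k\setminus A_k|.$$
At every level, therefore,
$$\Lambda_k\le\frac\lambda k+32\lambda\Big(|C_k\setminus A_k|+\sum_{i\in A_k}\frac{t_i}{\varepsilon k}\Big).$$
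Client $i$ lies in $C_k\setminus A_k$ only when $t_i\le k<16t_i/\varepsilon$, which covers at most $5+\log_2(1/\varepsilon)$ levels. Its terms $t_i/(\varepsilon k)$ form a geometric series with sum at most $1/8$. Thus
$$\sum_k\Lambda_k\le32\lambda n\big(6+\log_2(1/\varepsilon)\big).\tag{7}$$

*Comparison with $U$.* Let $X$ have column blocks $G_i$, $i\in S$, written in the output basis. Put $Y=P_UX$ and $u=\dim U$. For each level, define two submatrices of $X$:

- $D_k$ has the rows in $E_k\cap E_{k/2}^\perp$ and the columns of the clients in $S$ with $t_i<k$.
- $Z_k$ has the rows in $E_k$ and the columns of the clients in $S\cap F_k$.

All these submatrices are disjoint. The corresponding submatrices $D_k'$ and $Z_k'$ of $Y$ have rank at most $u$.

Clients with $t_i<k$ have weight one at level $k$, so $\|D_k\|_{\rm op}^2\le\Lambda_k$. The Eckart–Young theorem gives
$$\|D_k\|_F^2\le\|D_k-D_k'\|_F^2+u\Lambda_k.$$
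By (5) and (6), with $U'$ the column space of $Z_k'$,
$$\lambda k\,|S\cap F_k|\le\|Z_k-Z_k'\|_F^2+u\Lambda_k.$$
Since $\sum_k\|D_k\|_F^2=\sum_{i\in S}e_i(t_i)$, summing over the levels yields
$$\sum_{i\in S}e_i(t_i)+\sum_k\lambda k\,|S\cap F_k|\le\|X-Y\|_F^2+2u\sum_k\Lambda_k.\tag{8}$$

Finally, $c(g_i)\le e_i(t_i)+\lambda\dim E_{t_i}$. For clients retired in step 3, the width cost is included in (8). For those retired in step 1, it is at most $\varepsilon e_i(t_i)$. For the rest, it is zero. So $\sum_{i\in S}c(g_i)$ is at most $1+\varepsilon$ times the left side of (8). Use (7) and $\|X-Y\|_F^2=\sum_{i\in S}\operatorname{dist}^2(g_i,U)$ to finish. ∎

## I Proof of the Few-Shot Guarantee

**From reports to true predictors.** Let $\nu(g)$ be the least $k\ge0$ with $\operatorname{dist}^2(g,\Psi_k)\le\lambda k$. Taking $k=\lceil c(g)/\lambda\rceil$ shows that $\lambda\nu(g)\le c(g)+\lambda$. Also, $c(g_i^\star)\le2c(g_i)+2\|g_i-g_i^\star\|^2$. Theorem 4(b) with $S=\mathcal H$ and $U=U^\star$ gives
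$$\lambda\bar\nu:=\frac\lambda m\sum_{i\in\mathcal H}\nu(g_i^\star)\lesssim\xi+(1+\kappa)r\lambda.\tag{9}$$

**From participating clients to a new one.** For $g=\mathbf h\phi_{\mathbf B^\star}$, the event $\{\nu(g)>k\}$ equals $\{\operatorname{dist}^2(g,\Psi_k)>\lambda k\}$. Whatever the features are, this is a halfspace in the symmetric $r\times r$ matrix $\mathbf h^\top\mathbf h$. Such sets have VC dimension at most $2r^2$.

By Fact 2, with probability at least $1-\delta$, for all $k$,
$$P(\nu>k)\le2\hat P(\nu>k)+\eta,\qquad \eta:=4\,\frac{2r^2\log(2m+1)+\log(4/\delta)}m.$$
Let $K$ be the least index with $\hat P(\nu>K)\le\eta$. Then
$$P(\nu>K)\le3\eta,\qquad \mathbb E\min\{\nu,K\}=\sum_{k<K}P(\nu>k)\le3\bar\nu.\tag{10}$$

**Selecting the prefix.** Condition on the new client's head and covariates. Let $y,\hat y,V\in\mathbb R^{q\tau}$ be its true predictions, fitted predictions and noise. Let $\Pi_k$ project onto the predictions available from the first $k$ features. These spaces are nested and have dimension at most $qk$.

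For an independent standard Gaussian vector $\zeta$,
$$\mathbb E\,e^{\|\Pi_kV\|^2/(4\sigma^2)}=\mathbb E\,e^{\langle\Pi_k\zeta,V\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi_k\zeta\|^2/4}\le2^{qk/2}.$$
So $Z=\sup_k(\|\Pi_kV\|^2-4\sigma^2qk)$ satisfies $\mathbb E\,e^{Z/(4\sigma^2)}\le\sum_{k\ge0}(\sqrt2/e)^k\le e$. By Jensen's inequality, $\mathbb EZ\le4\sigma^2$.

Fix $k$, put $z=\Pi_ky$, and let $\hat k$ be the selected width. The selection rule gives
$$\|\hat y-y\|^2\le\|z-y\|^2+2\langle V,\hat y-z\rangle+16\sigma^2q(k-\hat k).$$
By nestedness and Young's inequality,
$$2\langle V,\hat y-z\rangle\le\tfrac12\|\hat y-y\|^2+\tfrac12\|z-y\|^2+4Z+16\sigma^2q\max\{k,\hat k\}.$$
Together, these give $\mathbb E\|\hat y-y\|^2\le3\|z-y\|^2+64\sigma^2qk+32\sigma^2$. Averaging over the covariates, for any $k$ depending only on $g^\star$ and the features,
$$\frac1\tau\,\mathbb E\|\hat y-y\|^2\le3\operatorname{dist}^2(g^\star,\Psi_k)+64\lambda k+32\lambda.$$

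Take $k=\nu(g^\star)$ when $\nu(g^\star)\le K$, and $k=0$ otherwise. By (10), the expected error is at most $201\lambda\bar\nu+9\eta H^2\bar\phi^2+32\lambda$. Substituting (9) proves Corollary 2. ∎
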